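\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[breaklinks=true]{hyperref}

\newtheorem*{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\avg}[1]{\left\langle #1\right\rangle}
\DeclareMathOperator{\re}{Re}

\begin{document}

\begin{center}
{\Large\bf Extremal Polynomials and the Largest Eigenvalue\\[4pt] of One-Cut Random Matrices}

\vspace{16pt}
Claude. Autonomous unpublished manuscript
\end{center}

\vspace{16pt}
\begin{center}
{\bf Abstract}
\end{center}
We give a short proof of the formula of Atkin and Zohren which expresses the right tail of the largest eigenvalue of a Hermitian random matrix, to leading order and with its constant, through the spectral curve. We assume that the potential is a confining polynomial whose limiting spectrum is a single interval, and that the threshold is fixed as the matrix grows. The potential may be non-convex and multi-critical of any order. The eigenvalue density is the maximum of a quotient over polynomials. We bound it from above by the Cauchy--Schwarz inequality and from below by Lagrange interpolation. No Riemann--Hilbert problem, expansion of the free energy or asymptotic theorem for orthogonal polynomials is used. Under the same assumptions, a short potential-theoretic argument shows that the left tail rate function vanishes to order $4k+3$ at an edge of order $k$, and gives the coefficient.

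\tableofcontents

\section{Introduction}

The largest eigenvalue of a random matrix is one of the few extremes of strongly correlated variables that can be analysed in detail. Let $V$ be a non-constant real polynomial of even degree with positive leading coefficient, let $t>0$, and put $g_s=t/N$. For an $N\times N$ Hermitian matrix $M$ with weight $e^{-\mathrm{Tr}V(M)/g_s}$, the probability that all eigenvalues lie below a hard wall at $z$ is
\begin{equation}
\PP_N(z)=\frac{Z_N(z)}{Z_N(\infty)},\qquad
Z_N(z)=\int_{(-\infty,z]^N}\prod_{i<j}(\lambda_i-\lambda_j)^2\prod_{i}e^{-V(\lambda_i)/g_s}\,d\lambda_i .
\end{equation}

We recall the standard description of the limiting spectrum \cite{ST,DKM}. It is given by the unique probability measure $d\mu=\rho\,dx$ minimising
\begin{equation}
I(\nu)=\frac1t\int V\,d\nu+\EE(\nu),\qquad \EE(\nu)=-\iint\log|x-s|\,d\nu(x)\,d\nu(s).
\end{equation}
Write $U(x)=\int\log|x-s|\,d\mu(s)$. The minimiser is characterised by the existence of a constant $\ell$ such that
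\begin{equation}\label{EL}
A:=V-2tU-\ell\ \ge 0\quad\text{on }\mathbb R,\qquad A=0\quad\text{on }\operatorname{supp}\mu .
\end{equation}
The model is \emph{one-cut} if $\operatorname{supp}\mu$ is an interval $[b,a]$. The spectral curve and the spectral density then have the form
\begin{equation}\label{curve}
\begin{split}
y(x)&:=V'(x)-2t\int\frac{d\mu(s)}{x-s}=m(x)\sqrt{(x-a)(x-b)},\\
\rho(x)&=\frac{m(x)}{2\pi t}\sqrt{(a-x)(x-b)},
\end{split}
\end{equation}
with $m$ a polynomial. For $z>a$ the quantity $A(z)=\int_a^z y(x)\,dx$ is called the instanton action. Since $A$ and $\rho$ are non-negative, $m$ vanishes to even order at $a$, and
\begin{equation}\label{edge}
y(a+\omega)=\kappa\,\omega^{2k+1/2}\,(1+O(\omega)),\qquad \omega\downarrow0,
\end{equation}
for some $\kappa>0$ and some integer $k\ge0$. Generically $k=0$, and the typical fluctuations follow the Tracy--Widom law \cite{TW}. Edges with $k\ge1$ are called multi-critical and lead to higher order analogues of that law \cite{CIK,CO}.

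Large deviations, for which $z\ne a$ stays fixed, were computed for the Gaussian potential by Coulomb gas methods \cite{DM,MV}, by loop equations \cite{BEMN,BN} and by orthogonal polynomials \cite{NM}. Atkin and Zohren \cite{AZ} treated general one-cut potentials, including multi-critical ones, using formal solutions of the string equations and the instanton calculus of \cite{MSW}. Their main result is the right tail formula \eqref{wall} below, together with the competing term \eqref{saddle} and the exponents of both rate functions at the edge. We prove these in the following form, where $\sim$ means that the ratio tends to $1$ as $N\to\infty$.

\begin{theorem}
Let $V$ and $t$ be as above, and assume that the model is one-cut.

\smallskip\noindent
{\rm Left tail.} For fixed $z<a$, both $g_s^2\log\PP_N(z)$ and $g_s^2\log\partial_z\PP_N(z)$ converge to $-\Psi(z)$. Here $\Psi(z)=t^2\inf_\nu\,(I(\nu)-I(\mu))$, the infimum being over probability measures on $(-\infty,z]$. As $\omega\downarrow0$,
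\begin{equation}\label{left}
\Psi(a-\omega)=\left(\frac{\kappa\,\Gamma(2k+\frac32)}{2\sqrt\pi\,(2k+1)!}\right)^2\frac{\omega^{4k+3}}{4k+3}\,(1+O(\omega)).
\end{equation}

\smallskip\noindent
{\rm Right tail.} For fixed $z>a$,
\begin{equation}\label{right}
\partial_z\PP_N(z)\sim\frac{a-b}{8\pi}\,\frac{e^{-A(z)/g_s}}{(z-a)(z-b)},\qquad
\log\PP_N(z)\sim-\frac{a-b}{8\pi}\int_z^\infty\frac{e^{-A(x)/g_s}\,dx}{(x-a)(x-b)} .
\end{equation}
In particular, if the minimum of $A$ on $[z,\infty)$ is attained only at $z$, and $y(z)>0$, then
\begin{equation}\label{wall}
\log\PP_N(z)\sim-\frac{g_s\,(a-b)}{8\pi\,y(z)(z-a)(z-b)}\,\exp\left(-\frac1{g_s}\int_a^z y(x)\,dx\right).
\end{equation}
If it is attained only at a point $x_p>z$, and $y'(x_p)>0$, then
\begin{equation}\label{saddle}
\log\PP_N(z)\sim-\sqrt{\frac{g_s}{2\pi y'(x_p)}}\;\frac{a-b}{4(x_p-a)(x_p-b)}\;e^{-A(x_p)/g_s}.
\end{equation}
As $\omega\downarrow0$, one has $A(a+\omega)=\frac{2\kappa}{4k+3}\,\omega^{(4k+3)/2}(1+O(\omega))$.
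\end{theorem}

The hard part is the constant in the right tail. We know of three rigorous routes to asymptotics of this precision.
\begin{itemize}
\item[(a)] The Riemann--Hilbert method \cite{DKMVZ} requires a local parametrix at each edge and at each singular point. Eichelsbacher, Kriecherbauer and Sch\"uler \cite{EKS} used it to prove \eqref{wall} for strictly convex analytic $V$. Theirs is the closest rigorous statement, and for those potentials it also gives error bounds and moderate deviations, which we do not obtain. For certain fixed weights, Piorkowski \cite{Pio} replaces the parametrices by a priori estimates.
\item[(b)] The loop equations give the full $1/N$ expansion of the free energy, provided that the potential is off-critical \cite{BG}.
\item[(c)] Totik's theorem \cite[Theorem 14.4]{Totik}, extended in \cite{ADY,DY}, gives Szeg\H{o} asymptotics for varying weights and permits high order vanishing at the edges. It combines a sharp theorem on weighted polynomial approximation with the asymptotic theory for reciprocal polynomial weights.
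\end{itemize}

Our argument is nearest in spirit to (c), but needs neither of its two ingredients. The simplification comes from one observation. A trial function can be made to vanish to high order at all zeros of $\rho$, at an arbitrarily small cost in norm. This gains so large a power of $N$ that a crude discretisation of $\mu$, accurate only up to powers of $N$, suffices to turn the trial function into a polynomial. Regular edges, multi-critical edges and interior zeros of $\rho$ are then all treated alike, without local analysis.

The tools themselves are classical. Comparison with an extremal problem for analytic functions, and the two-term form of the trial function, go back to Szeg\H{o} and Widom \cite{Widom}. Placing zeros at quantiles is standard in weighted approximation \cite{Totik}. Turning a monotone phase into decay off the axis underlies \cite{DKMVZ}, and approximate polynomials are corrected to exact ones, by other means, in \cite{HW}. The reduction of the tail to the one-point density is also used in \cite{EKS}. For the left tail we take the existence of the rate function from the usual large deviation principle and obtain \eqref{left} by balayage. The exponent $3$ for $k=0$ is the familiar third-order transition, see \cite{CFLV}. For $\kappa=2$ the coefficient in \eqref{left} is the one found in the double scaling limit in \cite{CIK}.

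Section \ref{Sec2} sets up the extremal problem. Section \ref{Sec3} proves the left tail statement and finds the density to the right of the cut. Section \ref{Sec4} deduces the right tail and works out the Gaussian and multi-critical examples of \cite{AZ}, and Section \ref{Sec5} concludes. Appendix \ref{app}, which is not needed for the Theorem, shows that the multi-critical examples satisfy the hypotheses of \eqref{wall} for every $t>0$.

\section{An Extremal Approach to Gap Probabilities}\label{Sec2}

Replacing $(V,t)$ by $(V/t,1)$ leaves the ensemble unchanged, divides $y$, $A$ and $g_s$ by $t$, and divides $\Psi$ by $t^2$. We therefore prove the Theorem for $t=1$. Adding a constant to $V$, we also take $\ell=0$.

\subsection{The Density in Absence and in Presence of a Hard Wall}

Let $\pi_0,\pi_1,\dots$ be the orthonormal polynomials for the norm $\|P\|^2=\int_{\mathbb R}P^2e^{-NV}dx$. The eigenvalues form a determinantal process with a symmetric kernel \cite{AGZ}. Its one-point density is $K_N=e^{-NV}\sum_{j<N}\pi_j^2$, and its two-point density is at most $K_N(x)K_N(s)$. By the Cauchy--Schwarz inequality,
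\begin{equation}\label{extremal}
K_N(x)=\max_{\deg P<N}\frac{P(x)^2e^{-NV(x)}}{\|P\|^2},
\end{equation}
where $P$ runs over non-zero real polynomials.

Now $\partial_z\PP_N(z)$ is the density for having one eigenvalue at $z$ and none beyond it. The union bound thus gives
\begin{equation}\label{union}
K_N(z)\,(1-n_N(z))\le\partial_z\PP_N(z)\le K_N(z),\qquad n_N(z):=\int_z^\infty K_N(x)\,dx .
\end{equation}

Similarly, $\partial_z\log\PP_N(z)$ is the one-point density at $z$ of the ensemble confined to $(-\infty,z]$. It is given by \eqref{extremal} with the norm taken over that half-line. We bound it from below by choosing $P=1$. We bound it from above using $P(z)^2\le N^2\int_{z-1}^zP^2dx$, which follows by expanding in Legendre polynomials. For fixed $z$ this yields
\begin{equation}\label{crude}
\log\partial_z\PP_N(z)=\log\PP_N(z)+O(N).
\end{equation}

\subsection{The Spectral Curve on the Unit Disc}\label{disc}

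The right tail formulae are invariant under increasing affine changes of variable. In this subsection and in Section \ref{righttail} we may therefore take $[b,a]=[-2,2]$. The map $J(u)=u+1/u$ sends the punctured unit disc onto the complement of the cut. We write $\avg{\,\cdot\,}$ for the mean over the circle $u=e^{i\theta}$.

There is a real polynomial $h(u)=\sum_jh_ju^j$ with $V(J(u))=h(u)+h(1/u)$. The functions $\re h(u)$ and
\[
U(J(u))+\log|u|=\int\log|1-su+u^2|\,d\mu(s)
\]
are harmonic in the disc and continuous on its closure. Both equal $V/2$ on the circle, so they coincide. In other words,
\begin{equation}\label{Phi}
\Phi(u):=\frac{e^{h(u)}}{u}\qquad\text{satisfies}\qquad|\Phi(u)|=e^{U(J(u))}\quad\text{for }0<|u|\le1 .
\end{equation}
On the circle $\Phi=e^{V/2}e^{-i\varphi/2}$, where $\varphi(\theta)=2\theta-2\sum_jh_j\sin j\theta$. The identity $\Phi(e^{-i\theta})/\Phi(e^{i\theta})=e^{i\varphi(\theta)}$ holds for all complex $\theta$. Differentiating \eqref{Phi} gives $\Phi'/\Phi=J'\int(J-s)^{-1}d\mu(s)$, and the boundary values of this relation give
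\begin{equation}\label{phase}
\varphi'(\theta)=4\pi\,|\sin\theta|\,\rho(2\cos\theta)\ge0 .
\end{equation}
So $\varphi'$ is an even, non-negative trigonometric polynomial with finitely many zeros in a period. Taking $\varphi$ as the variable of integration, the Riemann--Lebesgue lemma shows that
\begin{equation}\label{RL}
\avg{g_N\,e^{iN\varphi}}\to0\qquad\text{whenever $g_N$ converges in $L^1$ of the circle.}
\end{equation}

To a real polynomial $P$ of degree less than $N$ we attach the function
\[
f_P(u)=P(J(u))\,\Phi(u)^{-N},
\]
which is entire and vanishes at $0$. Put $D(u)=\sqrt{1-u^2}/u$, so that $|D|^2=|2\sin\theta|$ on the circle. By \eqref{EL} and \eqref{Phi},
\begin{equation}\label{dict}
\int_{-2}^2P^2e^{-NV}dx=\pi\avg{|f_PD|^2},\qquad
P(x)^2e^{-NV(x)}=f_P(v)^2\,e^{-NA(x)},
\end{equation}
where $x=J(v)$ with $v$ real and $0<|v|<1$. Note also that $(1-v^2)D(v)^2=x^2-4$.

\section{Large Deviations from Extremal Problems}\label{Sec3}

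\subsection{The Left Tail}

We use the large deviation principle of Ben Arous and Guionnet, as given in \cite[Theorem 2.6.1 and its proof]{AGZ}. It states that $N^{-2}\log Z_N(\infty)\to-I(\mu)$, and that the empirical measure lies in a weakly closed set $\mathcal F$ with probability at most $\exp(-N^2(\inf_{\mathcal F}I-I(\mu))+o(N^2))$. Hence $\limsup N^{-2}\log\PP_N(z)\le-\Psi(z)$.

The infimum defining $\Psi$ may be restricted to measures with compact support and bounded density. Indeed, we can truncate and normalise $\nu$, and then average it over small translations to the left, which does not increase $\EE$ by convexity. For such $\nu$, Jensen's inequality with respect to $\nu^{\otimes N}$ gives $\log Z_N(z)\ge-N^2I(\nu)-O(N)$. Together with \eqref{crude}, this proves both limits in the Theorem.

To prove \eqref{left}, let $b<z<a$ and let $\sigma$ be the restriction of $\mu$ to $(z,a]$. For $c\le b$ let $G_c$ be the Green function of the complement of $[c,z]$ in the Riemann sphere, extended by zero to $[c,z]$. Let $\sigma_c$ be the balayage of $\sigma$ onto $[c,z]$ \cite[Sections II.4 and II.5]{ST}. It is the positive measure on $[c,z]$, of the same mass as $\sigma$, for which
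\[
-\int\log|x-s|\,d(\sigma-\sigma_c)(s)=\int G_c(x,s)\,d\sigma(s)+\text{const}.
\]
This potential is constant on $[c,z]$, and $\nu_c=\mu-\sigma+\sigma_c$ is a probability measure on that interval. So for any probability measure $\nu$ of finite energy on $[c,z]$, \eqref{EL} gives
\begin{align*}
I(\nu)-I(\mu)&=\int A\,d\nu+\EE(\nu-\mu)\\
&=\int A\,d\nu+\EE(\nu-\nu_c)+\iint G_c\,d\sigma\,d\sigma .
\end{align*}
The first two terms in the last line are non-negative, the second because $\nu-\nu_c$ has total mass zero. Both vanish for $c=b$ and $\nu=\nu_b$. Therefore
\[
\inf_{c\le b}\iint G_c\,d\sigma\,d\sigma\le\Psi(z)\le\iint G_b\,d\sigma\,d\sigma .
\]
The map $x\mapsto\sqrt{(x-z)/(x-c)}$ onto the right half-plane shows that, for $x,s\in(z,a]$,
\[
G_c(x,s)=\log\frac{\bigl(\sqrt{(x-z)(s-c)}+\sqrt{(s-z)(x-c)}\,\bigr)^2}{(z-c)\,|x-s|}.
\]
It follows that $0\le G_c-G\le\log\frac{a-c}{z-c}$, where
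\[
G(x,s)=\log\frac{(\sqrt{x-z}+\sqrt{s-z}\,)^2}{|x-s|}=\int_z^{\min(x,s)}\frac{d\tau}{\sqrt{(x-\tau)(s-\tau)}} .
\]
Exchanging the order of integration, we arrive at
\begin{equation}
0\le\Psi(z)-\int_z^a\left(\int_\tau^a\frac{\rho(x)\,dx}{\sqrt{x-\tau}}\right)^2d\tau\le\mu([z,a])^2\,\log\frac{a-b}{z-b}.
\end{equation}
Near the edge, $\rho(x)=\frac{\kappa}{2\pi}(a-x)^{2k+1/2}(1+O(a-x))$. For $z=a-\omega$ the right-hand side is thus $O(\omega^{4k+4})$. By Euler's beta integral, the inner integral equals
\[
\frac{\kappa\,\Gamma(2k+\frac32)}{2\sqrt\pi\,(2k+1)!}\,(a-\tau)^{2k+1}\,(1+O(a-\tau)).
\]
This proves \eqref{left}.

\subsection{The Right Tail}\label{righttail}

The right tail rests on the following statement about the density.

\begin{proposition}\label{density}
In a one-cut model,
\[
\frac{8\pi(x-a)(x-b)}{a-b}\;e^{A(x)/g_s}K_N(x)\longrightarrow1
\]
locally uniformly in $x>a$. The left-hand side is at most $2$ for all $N$ and all $x>a$.
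\end{proposition}

In our normalisation the left-hand side is $2\pi(x^2-4)e^{NA(x)}K_N(x)$. We write $x=J(v)$ with $0<v<1$.

\subsubsection{The Upper Bound}

On the circle define $q=D/\bigl(|D|\,(1-v\bar u)\bigr)$, so that $\avg{|q|^2}=1/(1-v^2)$. There we also have $f_P=Pe^{-NV/2}e^{iN\varphi/2}$. The real part of Cauchy's formula for $f_PD$ therefore reads
\[
f_P(v)D(v)=\re\avg{\frac{f_PD}{1-v\bar u}}=\avg{Pe^{-NV/2}\,|D|\;\re\bigl(q\,e^{iN\varphi/2}\bigr)} .
\]
By the Cauchy--Schwarz inequality and \eqref{dict},
\[
f_P(v)^2D(v)^2\le\frac{\|P\|^2}{2\pi}\left(\avg{|q|^2}+\re\avg{q^2e^{iN\varphi}}\right).
\]
Inserting this into \eqref{extremal} gives
\begin{equation}\label{upper}
2\pi(x^2-4)\,e^{NA(x)}K_N(x)\le1+\frac{\re\avg{q^2e^{iN\varphi}}}{\avg{|q|^2}} .
\end{equation}
The right-hand side is at most $2$. By \eqref{RL} it tends to $1$, locally uniformly in $x$.

\subsubsection{The Lower Bound}

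We must now find a polynomial which nearly attains \eqref{upper}. Fix $v$ and $\delta>0$. The constants $C$ below may depend on $V$, $v$ and $\delta$, but not on $N$.

\paragraph{(a) The nodes.}
Define $x_1<\dots<x_N$ by $\mu([-2,x_j])=(j-\frac12)/N$, and let $S(w)=\prod_j(w-x_j)$. The function $\chi(s)=\#\{j:x_j\le s\}-N\mu([-2,s])$ vanishes at $\pm2$ and satisfies $|\chi|\le\frac12$. If $w$ is at distance at least $1/N$ from the cut, integration by parts gives
\begin{equation}\label{Soff}
\bigl|\log|S(w)|-NU(w)\bigr|=\left|\re\int_{-2}^2\frac{\chi(s)\,ds}{w-s}\right|\le\int_0^4\frac{ds}{\sqrt{s^2+N^{-2}}}\le\log(9N).
\end{equation}
For $s$ on the cut we have $|S(s)|\le|S(s+i/N)|$. Moreover,
\[
U(s+i/N)-U(s)=\frac12\int\log\left(1+\frac1{N^2(s-s')^2}\right)\rho(s')\,ds'\le\frac{\pi\max\rho}{N}.
\]
Applying \eqref{Soff} at $w=s+i/N$, we obtain
\begin{equation}\label{Son}
|S(s)|\le CNe^{NU(s)},\qquad s\in[-2,2].
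\end{equation}

\paragraph{(b) The trial function.}
Let $\xi$ run over the points $e^{i\theta}$ at which $\varphi'(\theta)=0$, repeated according to multiplicity, and set
\begin{equation}
f(u)=\frac{u}{(1-vu)\sqrt{1+\delta-u^2}}\;\prod_\xi\left(\frac{1-\xi u}{1+\delta-\xi u}\right)^{8}.
\end{equation}
This function is holomorphic near the closed disc. It is real for real $u$, because $\varphi'$ is even. Since $|1-w|\le|1+\delta-w|$ for $|w|=1$, we have
\begin{equation}\label{fprop}
\avg{|fD|^2}\le\frac1{1-v^2},\qquad\text{and also}\qquad\lim_{\delta\downarrow0}\,(1-v^2)f(v)^2=\frac1{x^2-4}.
\end{equation}
Put $\epsilon=N^{-1/2}$, with $N$ large, and let $u=e^{i\theta-\epsilon}$. The choice of the points $\xi$ gives $\prod_\xi|1-\xi/u|\le C(\varphi'(\theta)+\epsilon)$. Taylor's formula gives
\[
\left|\frac{\Phi(1/u)}{\Phi(u)}\right|^N=\bigl|e^{iN\varphi(\theta+i\epsilon)}\bigr|=e^{-N\epsilon\varphi'(\theta)+O(N\epsilon^2)}\le Ce^{-\varphi'(\theta)/\epsilon}.
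\]
As $\varphi'\ge0$, the function $H=f\Phi^N$ therefore satisfies
\begin{equation}\label{small}
\frac{|H(1/u)|}{|\Phi(u)|^N}\le C\epsilon^8\left(1+\frac{\varphi'(\theta)}{\epsilon}\right)^8e^{-\varphi'(\theta)/\epsilon}\le\frac{C}{N^4},\qquad|u|=e^{-\epsilon}.
\end{equation}

\paragraph{(c) Interpolation.}
By its symmetry under $u\mapsto1/u$, the formula $F(J(u))=H(u)+H(1/u)$ defines a holomorphic function $F$ on a neighbourhood of the cut which does not depend on $N$. This function is real on the cut. Let $P_N$ be the polynomial of degree less than $N$ which agrees with $F$ at $x_1,\dots,x_N$. Hermite's remainder formula, an instance of the residue theorem, states that
\[
F(s)-P_N(s)=\frac{S(s)}{2\pi i}\oint_\gamma\frac{F(w)\,dw}{S(w)\,(w-s)},\qquad s\in[-2,2].
\]
We take for $\gamma$ the positively oriented ellipse $w=J(u)$, $|u|=e^{-\epsilon}$. Its distance from the cut is $2\cosh\epsilon-2\ge1/N$.

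The term $H(u)$ of $F(w)$ contributes nothing to the integral. Indeed, $H(u)/S(w)$ is holomorphic in $w$ off the cut, and it is $O(1/w)$ at infinity because $f(0)=0$. In the term $H(1/u)$ we lose one factor of $N$ from each of \eqref{Soff}, \eqref{Son} and $1/|w-s|$, and we gain $N^{-4}$ from \eqref{small}. Hence $|F-P_N|\le CN^{-1}e^{NU}$ on the cut. Dividing by $\Phi^N$, we find that uniformly on the circle
\begin{equation}\label{key}
f_{P_N}=f+\bar f\,e^{iN\varphi}+O(1/N).
\end{equation}

\paragraph{(d) The value of the quotient.}
By \eqref{key} and the maximum principle, $|f_{P_N}|\le C$ in the disc. By \eqref{dict}, the part of $\|P_N\|^2$ coming from outside the cut is then at most $C\int_{|s|>2}e^{-NA(s)}ds$. This tends to zero by dominated convergence, since off the cut $A$ is non-negative, has finitely many zeros and grows like $V$. On the cut we insert \eqref{key} into \eqref{dict}, and the cross term disappears by \eqref{RL}. Thus
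\[
\|P_N\|^2\longrightarrow2\pi\avg{|fD|^2}\le\frac{2\pi}{1-v^2}.
\]
For any real sequence $v_N\to v$, Cauchy's formula with \eqref{key} and \eqref{RL} gives $f_{P_N}(v_N)\to f(v)$. We use $P_N$ in \eqref{extremal} at the point $z_N=J(v_N)$ and obtain
\[
\liminf_{N\to\infty}\,2\pi\,e^{NA(z_N)}K_N(z_N)\ge(1-v^2)f(v)^2 .
\]
By \eqref{fprop} the right-hand side tends to $1/(x^2-4)$ as $\delta\downarrow0$. This matches \eqref{upper} along every sequence $z_N\to x$, and Proposition \ref{density} is proved. \qed

\section{Eigenvalue Tunnelling and Explicit Rate Functions}\label{Sec4}

\subsection{Tunnelling to the Wall or to a Distant Minimum}

We can now finish the proof of the Theorem. Fix $z>a$. The uniform bound in Proposition \ref{density} and dominated convergence give $n_N(z)\to0$. So \eqref{union} yields $\partial_z\PP_N(z)\sim K_N(z)$, which is the first formula in \eqref{right}. Integrating \eqref{union} over $[z,\infty)$ gives $n_N-\frac12n_N^2\le1-\PP_N\le n_N$, and hence $\log\PP_N(z)\sim-n_N(z)$.

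Choose $L>z$ such that $A\ge A(z)+1$ on $[L,\infty)$. That half-line contributes $O(e^{-N(A(z)+1)})$ both to $n_N(z)$ and to the integral in \eqref{right}. This is negligible, because a neighbourhood of $z$ contributes at least a constant times $e^{-N(A(z)+1/2)}$ to the latter. On $[z,L]$ Proposition \ref{density} holds uniformly, and the second formula in \eqref{right} follows.

Since $A'=y$, Laplace's method gives \eqref{wall} when the minimum is at the end point and \eqref{saddle} when it is in the interior. In the language of \cite{AZ}, these describe an eigenvalue tunnelling to the wall and to a minimum behind it. Finally, the expansion of $A(a+\omega)$ is the integral of \eqref{edge}. \qed

\medskip
The action also has a closed form for any $t$. Write $[b,a]=[s_0-2r,s_0+2r]$ and $V(s_0+2r\cos\theta)=c_0+2\sum_{j\ge1}c_j\cos j\theta$. Then \eqref{EL} and \eqref{Phi} give the finite sum
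\begin{equation}\label{closed}
A(s_0+2r\cosh\alpha)=2\sum_{j\ge1}c_j\sinh j\alpha-2t\alpha,\qquad\alpha\ge0.
\end{equation}

\subsection{The Case of a Gaussian Potential}

Let $V=x^2/2$, so that $a=-b=2\sqrt t$ and $y=\sqrt{x^2-4t}$.

For the left tail take first $t=1$ and $z<2$. Put $r=(z+\sqrt{z^2+12})/6$, so that $0<r<1$ and $z=3r-1/r<2r$. The function
\[
y_z(x)=(x-2r)\sqrt{\frac{x-z+4r}{x-z}}=x-\frac2x+O(x^{-2})
\]
equals $V'(x)-2\int(x-s)^{-1}d\nu(s)$, where $\nu$ is the probability measure with density $|y_z|/2\pi$ on $[z-4r,z]$. It is imaginary on that interval and negative to its left. So $\nu$ satisfies the conditions \eqref{EL} on $(-\infty,z]$ and is the constrained minimiser.

With $s_0=r-1/r$ and $x=s_0+2r\cos\theta$ we have $d\nu=(1-s_0r\cos\theta-r^2\cos2\theta)\,d\theta/\pi$ on $[0,\pi]$. The expansion $\log|x-x'|=\log r-2\sum_{j\ge1}j^{-1}\cos j\theta\cos j\theta'$ gives
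\[
I(\nu)=\tfrac12s_0^2(1-r^2)+r^2-\tfrac14r^4-\log r .
\]
Setting $r=1$ gives $I(\mu)=3/4$. Subtracting, and restoring $t$ by scaling, we recover the rate function of \cite{DM} in the form found in \cite{AZ}:
\[
\Psi(z)=\frac{tz^2}{3}-\frac{z^4}{216}-\frac{z(z^2+30t)}{216}\sqrt{z^2+12t}-t^2\log\frac{z+\sqrt{z^2+12t}}{6\sqrt t}.
\]

For the right tail put $z=2\sqrt t\cosh\alpha$ with $\alpha>0$. Then \eqref{wall} and \eqref{closed} give the result of \cite{NM},
\[
\log\PP_N(z)\sim-\frac{t^{3/2}}{2\pi N(z^2-4t)^{3/2}}\;e^{-N(\sinh2\alpha-2\alpha)} .
\]

\subsection{The Case of the Multi-critical Potentials}

The family studied in \cite{CO,AZ} is
\begin{equation}\label{Vk}
V_k(x)=4\sqrt\pi\,(2k+2)!\sum_{l=0}^{2k+1}\frac{(-1)^{l+1}x^{l+1}}{(2k+1-l)!\;\Gamma(l+\frac12)\,(l+1)} .
\end{equation}
By Appendix \ref{app}, these models are one-cut for every $t>0$, with $y>0$ to the right of the cut. Hence \eqref{wall} holds for all $k$, all $t>0$ and all $z>a$. At the critical value $t=1$ the cut is $[0,1]$ and the spectral curve is
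\begin{equation}\label{ycrit}
y_*(x)=\kappa_k\,x^{2k+1}\left(1-\frac1x\right)^{2k+1/2},\qquad\kappa_k=\frac{4\sqrt\pi\,(2k+2)!}{\Gamma(2k+\frac32)} .
\end{equation}
The Theorem then gives
\begin{align*}
\Psi(1-\omega)&=\frac{16(k+1)^2}{4k+3}\,\omega^{4k+3}\,(1+O(\omega)),\\
A(1+\omega)&=\frac{2\kappa_k}{4k+3}\,\omega^{(4k+3)/2}\,(1+O(\omega)).
\end{align*}
For $k=1$ the leading terms are $\frac{64}{7}\omega^7$ and $\frac{512}{35}\omega^{7/2}$.

\section{Conclusion}\label{Sec5}

For every confining one-cut polynomial potential and a fixed wall, we have derived the leading behaviour of both tails from extremal problems. The constant in the right tail is left open by the trans-series of \cite{AZ}, and is fixed there through a ratio of partition functions. Here it comes from the norm of the Cauchy kernel $1/(1-v\bar u)$ and the mean value $\frac12$ of a squared cosine. The order of the edge enters that argument only through the number of factors in the trial function, which explains why the constant has the same form at multi-critical points.

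We have not estimated the rate of convergence or treated walls which approach the edge as $N$ grows. The higher terms of the formal trans-series in \cite{AZ}, and their interpretation in terms of branes, are also outside the scope of this paper.

\appendix

\section{The Spectral Curves of the Multi-critical Family}\label{app}

It is shown in \cite{AZ}, by a Sturm chain, that $V_k'$ has a single real zero. To apply \eqref{wall} we need a corresponding fact about $y$.

\begin{proposition}
For every $k\ge0$ and $t>0$, the model with potential \eqref{Vk} is one-cut and $y>0$ on $(a,\infty)$. For $t=1$ the cut is $[0,1]$ and $y=y_*$.
\end{proposition}

\begin{proof}
\emph{The case $t=1$.} The binomial series gives $y_*=V_k'-2/x+O(x^{-2})$. By Cauchy's formula, $(V_k'-y_*)/2$ is therefore the Stieltjes transform of a probability measure $\mu_*$ on $[0,1]$, with density $\rho_*=\frac{\kappa_k}{2\pi}x^{1/2}(1-x)^{2k+1/2}$. The function $y_*$ is imaginary on $(0,1)$, positive to the right of it and negative to the left. So $\mu_*$ satisfies \eqref{EL}. The corresponding function $A_*$ is convex on $\mathbb R$, since $y_*$ increases on both half-lines.

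\emph{The case $t>1$.} Let $\nu$ be the equilibrium measure of mass $t-1$ in the field $A_*$. This means that $B(x)=A_*(x)-2\int\log|x-s|\,d\nu(s)$ equals its minimum over $\mathbb R$ on $\operatorname{supp}\nu$. On each interval complementary to the support, $B$ is strictly convex. Hence the support has no gaps. Calling it $[b,a]$, we also have $B'>0$ on $(a,\infty)$ and $B'<0$ on $(-\infty,b)$. If $a<1$, then $B'<A_*'\le0$ on $(a,1)$, which is impossible. So $a\ge1$, and likewise $b\le0$. It follows that $(\mu_*+\nu)/t$ is supported on $[b,a]$ and satisfies \eqref{EL}, with $y=B'$ off the cut.

\emph{The case $t<1$.} We use two standard facts. First, the support consists of finitely many intervals, say $p$, and $y=m\sqrt R$, where $m$ is a polynomial and $R$ is the monic polynomial vanishing at the $2p$ end points \cite{DKM}. Second, the support is contained in $\operatorname{supp}\mu_*=[0,1]$, and on it $\rho_*$ is at least $1-t$ times the arcsine density of $[0,1]$ \cite[Section IV.4]{ST}. Since $\rho_*$ vanishes at $0$ and $1$, the support lies in $(0,1)$.

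The operator $\LL=x(1-x)\,\partial_x+(2k+1)x-\frac12$ annihilates $y_*$. For real $x$ other than $0$, $1$ and the end points, using upper boundary values on the support, we therefore have
\begin{equation}\label{rolle}
\left(\frac{y}{|y_*|}\right)'=\frac{\LL y}{x(1-x)\,|y_*|}.
\end{equation}
Since $y-y_*=2(1-t)/x+O(x^{-2})$, the function $\LL y$ tends to $4(k+1)(1-t)>0$ at infinity. Thus $Q=\sqrt R\,\LL y$ is a polynomial of degree $p$ with positive leading coefficient.

The function $y/|y_*|$ vanishes at all $2p$ end points, and between consecutive ones it is either real or purely imaginary. By \eqref{rolle} and Rolle's theorem, $Q$ has at least $2p-1$ zeros. Hence $p=1$, and the only zero of $Q$ lies in $(b,a)$. In particular $\LL y>0$ on $(a,\infty)$. By \eqref{rolle}, $y/|y_*|$ increases from $0$ on $(a,1)$ and decreases to $1$ on $(1,\infty)$. At the remaining point, $(2k+\frac12)\,y(1)=(\LL y)(1)>0$. So $y>0$ on $(a,\infty)$.
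\end{proof}

\begin{thebibliography}{99}

\bibitem{AGZ} G.~W.~Anderson, A.~Guionnet and O.~Zeitouni, \emph{An Introduction to Random Matrices}, Cambridge University Press, 2010.

\bibitem{ADY} A.~I.~Aptekarev, S.~A.~Denisov and M.~L.~Yattselev, ``Strong asymptotics of multiple orthogonal polynomials for Angelesco systems. Part I: Non-marginal directions,'' arXiv:2404.14391.

\bibitem{AZ} M.~R.~Atkin and S.~Zohren, ``Instantons and extreme value statistics of random matrices,'' arXiv:1307.3118.

\bibitem{BEMN} G.~Borot, B.~Eynard, S.~N.~Majumdar and C.~Nadal, ``Large deviations of the maximal eigenvalue of random matrices,'' arXiv:1009.1945.

\bibitem{BG} G.~Borot and A.~Guionnet, ``Asymptotic expansion of beta matrix models in the one-cut regime,'' arXiv:1107.1167.

\bibitem{BN} G.~Borot and C.~Nadal, ``Right tail asymptotic expansion of Tracy--Widom beta laws,'' \emph{Random Matrices Theory Appl.} {\bf 1} (2012) 1250006.

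\bibitem{CIK} T.~Claeys, A.~Its and I.~Krasovsky, ``Higher order analogues of the Tracy--Widom distribution and the Painlev\'e II hierarchy,'' arXiv:0901.2473.

\bibitem{CO} T.~Claeys and S.~Olver, ``Numerical study of higher order analogues of the Tracy--Widom distribution,'' arXiv:1111.3527.

\bibitem{CFLV} F.~D.~Cunden, P.~Facchi, M.~Ligab\`o and P.~Vivo, ``Third-order phase transition: random matrices and screened Coulomb gas with hard walls,'' arXiv:1810.12593.

\bibitem{DM} D.~S.~Dean and S.~N.~Majumdar, ``Large deviations of extreme eigenvalues of random matrices,'' \emph{Phys. Rev. Lett.} {\bf 97} (2006) 160201.

\bibitem{DKM} P.~Deift, T.~Kriecherbauer and K.~T.-R.~McLaughlin, ``New results on the equilibrium measure for logarithmic potentials in the presence of an external field,'' \emph{J. Approx. Theory} {\bf 95} (1998) 388--475.

\bibitem{DKMVZ} P.~Deift, T.~Kriecherbauer, K.~T.-R.~McLaughlin, S.~Venakides and X.~Zhou, ``Uniform asymptotics for polynomials orthogonal with respect to varying exponential weights and applications to universality questions in random matrix theory,'' \emph{Comm. Pure Appl. Math.} {\bf 52} (1999) 1335--1425.

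\bibitem{DY} S.~A.~Denisov and M.~L.~Yattselev, ``Asymptotics of polynomials orthogonal on an interval with varying weights,'' arXiv:2608.05236.

\bibitem{EKS} P.~Eichelsbacher, T.~Kriecherbauer and K.~Sch\"uler, ``Precise deviations results for the maxima of some determinantal point processes: the upper tail,'' \emph{SIGMA} {\bf 12} (2016) 093, arXiv:1603.04328.

\bibitem{HW} H.~Hedenmalm and A.~Wennman, ``Planar orthogonal polynomials and boundary universality in the random normal matrix model,'' \emph{Acta Math.} {\bf 227} (2021) 309--406.

\bibitem{MV} S.~N.~Majumdar and M.~Vergassola, ``Large deviations of the maximum eigenvalue for Wishart and Gaussian random matrices,'' arXiv:0811.2290.

\bibitem{MSW} M.~Mari\~no, R.~Schiappa and M.~Weiss, ``Nonperturbative effects and the large-order behavior of matrix models and topological strings,'' \emph{Commun. Number Theory Phys.} {\bf 2} (2008) 349--419.

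\bibitem{NM} C.~Nadal and S.~N.~Majumdar, ``A simple derivation of the Tracy--Widom distribution of the maximal eigenvalue of a Gaussian unitary random matrix,'' \emph{J. Stat. Mech.} (2011) P04001.

\bibitem{Pio} M.~Piorkowski, ``Riemann--Hilbert theory without local parametrix problems: applications to orthogonal polynomials,'' arXiv:1910.00564.

\bibitem{ST} E.~B.~Saff and V.~Totik, \emph{Logarithmic Potentials with External Fields}, Springer, 1997.

\bibitem{Totik} V.~Totik, \emph{Weighted Approximation with Varying Weight}, Lecture Notes in Mathematics 1569, Springer, 1994.

\bibitem{TW} C.~A.~Tracy and H.~Widom, ``Level-spacing distributions and the Airy kernel,'' \emph{Comm. Math. Phys.} {\bf 159} (1994) 151--174.

\bibitem{Widom} H.~Widom, ``Extremal polynomials associated with a system of curves in the complex plane,'' \emph{Adv. Math.} {\bf 3} (1969) 127--232.

\end{thebibliography}

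\end{document}
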